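# The Oracle Complexity of LLM Cache Bandits: Tight Trade-offs Between Regret and Cache Re-Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When cached LLM responses have different sizes, choosing a cache is a knapsack problem, and a learner must decide how often to solve it again. We determine this trade-off up to logarithmic factors. Suppose the cache holds at most $K$ queries and the solver is an $\alpha$-approximation oracle. To keep the $\alpha$-regret over $T$ rounds below a target $R\gtrsim\sqrt{KT\log T}$, about

$$\min\left\{K,\ \frac{\sqrt K\,T}{R^{3/2}},\ \frac1{1-\alpha}\right\}$$

oracle calls suffice. This many are also necessary for policies that follow the oracle's recommendations, whenever $\alpha K$ is an integer. The number $N$ of distinct queries plays no role, whereas the previous algorithm made $O(N\log T)$ calls. With an exact oracle, optimal regret takes $\widetilde\Theta(\min\{K,(T/K)^{1/4}\})$ calls, and for general capacity constraints this remains true given polynomially many feasibility tests. The two ways of approximating the oracle behave very differently. A constant-factor approximation of the cost saved needs only $O(\log^2T)$ calls, while a constant-factor approximation of the cost paid can still need polynomially many.

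## 1 Introduction

Serving a large language model (LLM) is expensive, and part of the expense goes to queries that have been answered before. A response cache avoids this repeated work [1]. The best cache depends on how often each query arrives and on how much it costs to process. Both must be learned, and a cost is observed only when the query misses the cache. Zhu et al. [2] formulated this as a bandit problem for queries of equal size.

Yang, Xie, Lian and Chen [3] extended the model to heterogeneous sizes. Their algorithm, VSOCB, obtains recommended caches from a knapsack oracle, and they identify the balance between oracle calls and regret as its central design question. With $N$ queries and capacity $M$, VSOCB has regret $\widetilde O(\sqrt{MNT})$ and makes $O(N\log T)$ calls.

Three questions remain. (1) In an LLM service $N$ may be comparable to $T$, and then $N\log T$ calls is no saving. How many calls are really needed? (2) What is the best regret under a smaller budget of calls? (3) The analysis in [3] covers approximate solvers only for the minimum knapsack problem. What happens with an ordinary approximate knapsack solver?

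We answer these questions with the **Weighted Accumulation Cache Bandit (WACB)** and matching lower bounds. The algorithm has three new ingredients.

1) *Stale queries:* Leaving a query out of the cache reveals its value. So only queries that have been recommended most of the time can be poorly measured, and there are at most $2K$ of them. Only these may trigger an oracle call.

2) *Weighted accumulation:* A call is made when the total uncertainty removed since the last call is large. A large increase in one counter is not enough.

3) *Pessimism that pays for delay:* Every recommended query is deliberately undervalued. With an approximate oracle, the resulting surplus pays for keeping an outdated recommendation.

**Theoretical Analysis.** Let $K\le M$ bound the number of queries in a feasible cache.

1) *The trade-off for exact oracles:* With $B\le cK$ calls, the minimax regret is
$$\widetilde\Theta\big(\sqrt{KT}+K^{1/3}(T/B)^{2/3}\big).$$
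With $O(K\log^2T)$ calls it is $\widetilde\Theta(\sqrt{KT})$. In the worst case over $K$, optimal regret takes $\widetilde\Theta(T^{1/5})$ calls.

2) *Lower bounds in two models:* The first bound covers policies that know the sizes and follow the oracle's recommendations. The second covers all policies that access a general capacity constraint through the oracle and feasibility tests. This includes greedy filling and local search.

3) *A separation between approximate oracles:* An $\alpha$-approximate maximization oracle needs $O(\log^2T/(1-\alpha))$ calls. The minimization oracle of [3] can need $\widetilde\Omega(T^{1/6})$ calls for every fixed approximation ratio.

**Table 1: Summary of results.** An algorithm with an approximate oracle is measured against the corresponding approximate benchmark. Here $l_{\min}$ is the fewest queries in a maximal cache.

| Algorithm | Oracle | Regret | Oracle calls | Matching lower bound on calls |
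|---|---|---|---|---|
| VSOCB [3] | exact | $\widetilde O(\sqrt{MNT})$ | $O(N\log T)$ | none |
| VSOCB-APX [3] | minimization | $\widetilde O(\sqrt{N(N-l_{\min})T})$ | $O(N\log T)$ | none |
| WACB | exact | $\widetilde O(\sqrt{KT})$ | $\widetilde O(\min\{K,(T/K)^{1/4}\})$ | Theorem 4.2 |
| WACB | maximization | $\widetilde O(\sqrt{KT})$ | $\widetilde O(\min\{K,(T/K)^{1/4},\frac1{1-\alpha}\})$ | Theorem 5.3, if $\alpha K\in\mathbb N$ or $K\ge T^{1/3}$ |
| WACB | minimization | $\widetilde O(\sqrt{NT})$ | $\widetilde O(\min\{N,(T/N)^{1/4}\})$ | Theorem 5.3, if $N\ge T^{1/3}$ |

## 2 Related work

**Cache for LLMs:** For equal sizes, Zhu et al. [2] proved regret bounds of order $\sqrt T$ using lower confidence bounds on costs. Liu et al. [4] improved the upper bound to $\widetilde O(\sqrt{NT})$. We take pessimistic estimation from [2]. From [3] we take the recommend-and-wait update and the idea of calling the oracle only after information has accumulated.

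**Oracle-efficient learning:** Oracle-based combinatorial bandits were developed in [5]. The closest bound on calls outside [3] is due to Kim, Vojnović and Oh [6], who obtain near-optimal semi-bandit regret with $O(N\log\log T)$ calls for $N$ base arms. Agarwal et al. [7] use $\widetilde O(\sqrt{T/\log|\Pi|})$ calls for two-action contextual bandits with policy class $\Pi$. Treating caches as policies and ignoring admission would suggest about $\sqrt{T/K}$ calls, the square of our $(T/K)^{1/4}$. Their lower bound concerns the support size of a particular optimization program. Attias, Hanneke and Ramaswami [8] study regret against oracle calls in adversarial online classification.

**Approximation oracles:** Regret against an approximate benchmark is studied in [5, 9, 10, 11]. The reductions in [9, 10, 11] treat adversarial inputs and reduce the number of calls per round. Our polylogarithmic bound is on the total number of calls, for stochastic inputs.

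**Lower bound techniques:** That paying for observations leads to $T^{2/3}$ regret is familiar from partial monitoring [12]. Hiding feasible sets from a membership oracle is a classical device [13]. Our constructions combine these ideas.

## 3 Problem Setting

### 3.1 Caching with Variable Size Queries

There is a set $\mathcal Q$ of $N$ queries. Query $q$ has arrival probability $P(q)$ and a random processing cost with mean $C^*(q)$. We scale costs to lie in $[0,1]$. The *value* of $q$ is $w(q)=P(q)C^*(q)$. For any function $v$ on queries, write $v(A)=\sum_{q\in A}v(q)$.

The feasible caches form a family $\mathfrak J$ that is closed under taking subsets. In [3], $\mathfrak J$ consists of the sets of total size at most $M$. General families also cover shared storage and multiple resource limits. We assume a known bound $K$ on the cardinality of a feasible cache. For positive integer sizes, $K=M$ always works. Let $\mathcal M^*$ maximize $w$ over $\mathfrak J$.

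**Oracle.** Given weights $v\ge0$, an *exact oracle* returns a set in $\mathfrak J$ of maximum weight. Approximate oracles are defined in Section 5.

### 3.2 Online Learning

**Online cache bandit.** The cache starts empty. In round $t$, a query $q_t\sim P$ and its cost $C_t$ are drawn independently of the past. The agent sees $q_t$. It pays and observes $C_t$ only if $q_t\notin\mathcal M_t$. It then chooses a feasible cache $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\}$.

**Learning objective.** As in [2, 3], the regret is
$$Reg(T)=\mathbb E\sum_{t=1}^T\big(w(\mathcal M^*)-w(\mathcal M_t)\big).$$
We assume that $T\ge\max\{K,2\}$ is known. A policy has *budget* $B\in\mathbb N$ if it makes at most $B$ oracle calls in expectation on every instance. The notation $\widetilde O$ hides only powers of $\log T$, and $c,C$ denote positive absolute constants.

A policy that knows $\mathfrak J$ and computes for free could simulate the oracle. A lower bound on calls therefore needs an access model, and we use two.

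**Definition 3.1** (Oracle-guided policy). A policy is *oracle-guided* if each of its nonempty caches is a subset of an earlier oracle output. It may know $\mathfrak J$.

**Definition 3.2** (Black-box policy). A *black-box policy with $F$ tests* learns about $\mathfrak J$ only from the oracle and from at most $F$ tests of the form "is $A\in\mathfrak J$?". It may form its caches in any way, provided that they are feasible almost surely on every instance.

In both models the policy may know $\mathcal Q$ and $P$, and its computation is unlimited. WACB belongs to both classes. It uses no tests and knows neither $\mathcal Q$ nor $P$.

## 4 Weighted Accumulation Cache Bandit

### 4.1 Algorithm with Exact Oracle

The algorithm has an integer parameter $n$, which is the target regret up to a constant factor. A second parameter $\gamma$ is $0$ for an exact oracle. Put $L=7\ln T$ and $\theta=n/T$.

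**Candidates.** The cache stays empty for the first $n$ rounds. Let $\bar p(q)$ be the empirical frequency of $q$ in those rounds. Only queries in $\mathcal C=\{q:n\bar p(q)\ge16L\}$ are ever cached.

**Lower confidence bound.** The algorithm maintains a recommended cache $\widehat{\mathcal M}_t\supseteq\mathcal M_t$. Call $q$ *exposed* in round $t$ if $q\notin\widehat{\mathcal M}_t$. In that case the agent observes $C_t\mathbb I\{q_t=q\}$, whose mean is $w(q)$. Let $u_t(q)$ be the number of exposures of $q$ in rounds $1,\dots,t$, and let $\widehat w_t(q)$ be the average of these observations. For $q\in\mathcal C$ and $t\ge n$, define
$$b_t(q)=3\sqrt{\frac{\bar p(q)L}{u_t(q)}},\qquad v_t(q)=\max\{0,\widehat w_t(q)-2b_t(q)\}.$$
Set $v_t(q)=0$ outside $\mathcal C$.

**Stale queries.** Epochs begin at times $\tau=n,2n,4n,\dots$. The stale set of an epoch is fixed at its start:
$$Z=\{q\in\mathcal C:u_\tau(q)<\tau/2\}.$$

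**Weighted accumulation.** Let $s$ be the time of the latest oracle call, and let $D_t=\{q\in Z:u_t(q)\ge4u_s(q)\}$. These are the stale queries whose confidence radius has at least halved since that call. A new call is triggered when
$$b_s(D_t)>\theta+\gamma\,b_s(Z).\tag{1}$$

> **Algorithm 1: WACB$(n,\gamma)$**
>
> In rounds $1,\dots,n$, keep $\widehat{\mathcal M}_t=\mathcal M_t=\emptyset$. Then compute $\bar p$ and $\mathcal C$.
>
> At the end of each round $t=n,\dots,T-1$:
>
> 1. If an epoch begins at $t$, compute its stale set $Z$.
> 2. If an epoch begins at $t$, or otherwise if (1) holds, set $s\leftarrow t$ and $S\leftarrow\{q\in Oracle(v_t):v_t(q)>0\}$.
> 3. Set $\widehat{\mathcal M}_{t+1}=S$ and $\mathcal M_{t+1}=(\mathcal M_t\cup\{q_t\})\cap S$.

### 4.2 Exact Solution Bound

**Theorem 4.1.** *Let $\sqrt{KLT}\le n\le T$. With an exact oracle, WACB$(n,0)$ has $Reg(T)\le Cn$. On every run, its number of oracle calls is at most*
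$$\log_2T\cdot\left(1+\min\left\{K\log_2T,\ \frac{9\sqrt{KL}\,T}{n^{3/2}}\right\}\right).$$

**Theorem 4.2.** *Let $B\ge1$. In each case below there is an instance with an exact oracle, uniform arrivals and costs in $\{1/2,1\}$ on which the stated bound holds.*

*(1) If $B\le cK$ and $T\ge KB$, every oracle-guided policy with budget $B$ has*
$$Reg(T)\ge cK^{1/3}(T/B)^{2/3}.$$
*The instance has unit sizes and capacity $K$. The bound holds more generally for any policy whose caches can be covered in hindsight by at most $B$ feasible sets in expectation, meaning that each cache is a subset of one of them.*

*(2) If $B\le cK/\log_2(F+3T)$ and $T\ge KB$, every black-box policy with $F$ tests and budget $B$ has*
$$Reg(T)\ge cK^{1/3}(T/B)^{2/3}-1.$$

*(3) Every policy has $Reg(T)\ge c\sqrt{KT}$.*

VSOCB evicts only when it calls the oracle. With $B$ calls its caches are covered by $B+1$ feasible sets, so part (1) applies to it under any schedule of calls. Part (3) is a standard testing argument, included to identify the optimal regret.

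**Corollary 4.3.** *The minimax regret of oracle-guided policies with budget $B$ is*
$$\begin{cases}\widetilde\Theta\big(\sqrt{KT}+K^{1/3}(T/B)^{2/3}\big),&1\le B\le cK,\\[2pt] \widetilde\Theta(\sqrt{KT}),&B\ge2K\log_2^2T.\end{cases}$$

The proofs are in the Appendix. The lower bound comes from the two ways of measuring a cached query. The agent can exchange it for a query of similar value, which is nearly free but needs a new recommendation. Or it can leave the space empty, which costs a constant per sample.

Suppose about $K/B$ queries must stay out of the cache, and about that many are cheaper than the rest by a margin of order $\Delta$. With suitable constants, $B$ recommendations expose only a small fraction of all queries. Screening the others costs about $K/\Delta^2$, and not screening them costs about $\Delta T/B$. Balancing the two gives $K^{1/3}(T/B)^{2/3}$.

## 5 WACB with Approximate Oracles

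### 5.1 Two Kinds of Approximate Oracle

**Definition 5.1.** Let $\alpha\in(0,1]$ and $\beta>0$.

An *$\alpha$-maximization oracle* returns $S\in\mathfrak J$ with $v(S)\ge\alpha\max_{A\in\mathfrak J}v(A)$. The corresponding regret is
$$Reg^{\max}_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha w(\mathcal M^*)-w(\mathcal M_t)\big).$$

A *$\beta$-minimization oracle* returns $S\in\mathfrak J$ with $v(\mathcal Q\setminus S)\le(1+\beta)\min_{A\in\mathfrak J}v(\mathcal Q\setminus A)$. As in [3], the corresponding regret is
$$Reg^{\min}_\beta(T)=\mathbb E\sum_{t=1}^T\big(w(\mathcal Q\setminus\mathcal M_t)-(1+\beta)w(\mathcal Q\setminus\mathcal M^*)\big).$$

In each case the benchmark has the same ratio as the oracle. The oracle may therefore use up all of the slack and leave none for the learner.

### 5.2 Approximate Solution Bound

We read $1/(1-\alpha)$ as $\infty$ when $\alpha=1$.

**Theorem 5.2.** *(1) Let $\sqrt{KLT}\le n\le T$. With an $\alpha$-maximization oracle, WACB$(n,(1-\alpha)/6)$ has $Reg^{\max}_\alpha(T)\le Cn$. On every run, its number of calls is at most*
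$$\log_2T\cdot\left(1+\min\left\{K\log_2T,\ \frac{9\sqrt{KL}\,T}{n^{3/2}},\ \frac{6\ln T}{1-\alpha}\right\}\right).$$

*(2) With a $\beta$-minimization oracle, Theorem 4.1 holds for $Reg^{\min}_\beta$ with $N$ in place of $K$.*

Taking $\alpha=1-n/T$ in part (1) gives ordinary regret $O(n)$. Thus a knapsack approximation scheme [14] can replace the exact solver.

**Theorem 5.3.** *Let $B\ge1$, $T\ge KB$ and $\ell=\log_2(F+3T)$. In each case below, the bound holds on some instance with some oracle of the stated kind.*

*(1) If $\alpha K$ is an integer and $B\le c\min\{K,1/(1-\alpha)\}$, every oracle-guided policy with budget $B$ has*
$$Reg^{\max}_\alpha(T)\ge cK^{1/3}(T/B)^{2/3}.$$

*(2) For any $\alpha$, if $B\le c\min\{K/\ell,1/(1-\alpha)\}$, every black-box policy with $F$ tests and budget $B$ has*
$$Reg^{\max}_\alpha(T)\ge cK^{1/3}(T/B)^{2/3}-C\ell T/K.$$

*(3) For any $\beta>0$ there are $c_\beta,C_\beta>0$ such that, if $B\le c_\beta K/\ell$, every black-box policy with $F$ tests and budget $B$ has*
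$$Reg^{\min}_\beta(T)\ge c_\beta K^{1/3}(T/B)^{2/3}-C_\beta\ell T/K.$$

*The instances in (2) and (3) have $N=K$.*

**Corollary 5.4.** *Let $C\sqrt{KLT}\le R\le T$, and let $B^*$ be the least budget that guarantees $Reg^{\max}_\alpha(T)\le R$. Then*
$$1+B^*=\widetilde\Theta\left(1+\min\left\{K,\ \frac{\sqrt K\,T}{R^{3/2}},\ \frac1{1-\alpha}\right\}\right)$$
*in each of the following settings:*

- *oracle-guided policies, when $\alpha K$ is an integer;*
- *black-box policies with $\mathrm{poly}(T)$ tests, when $\alpha=1$ or $R\ge T/K$.*

*For a $\beta$-minimization oracle with fixed $\beta$, $N=K$ and $R\ge T/K$, the black-box statement holds with the term $1/(1-\alpha)$ deleted.*

For example, let $N=K=T^{1/3}$ and aim for regret $\widetilde O(\sqrt{KT})$. A $0.99$-maximization oracle needs $O(\log^2T)$ calls. A factor-$100$ minimization oracle needs $\widetilde\Theta(T^{1/6})$ calls, as many as an exact oracle.

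The difference comes from the direction of the feedback. The poorly measured queries lie inside the cache. The maximization benchmark discounts their value, so undervaluing them creates a surplus. The minimization benchmark relaxes only the cost of queries outside the optimal cache.

## 6 Conclusion

We have determined, up to logarithmic factors, how many oracle calls a cache bandit needs for each regret target. The answer depends on the number of queries that fit in the cache and on which objective the oracle approximates. For exact and maximization oracles, it does not depend on the number of distinct queries.

Our lower bounds hold in the access models of Section 3 and are not running-time bounds for knapsack. The instances that resist feasibility tests use general capacity constraints. The exact logarithmic factors remain open. So does the range $R<T/K$ for approximate oracles, outside the case covered by Theorem 5.3(1).

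## Appendix A. Upper Bounds

We prove Theorem 5.2. Theorem 4.1 is the case $\alpha=1$.

### A.1 Confidence bounds

**Lemma A.1.** *With probability at least $1-2/T$, both of the following hold.*

*(i) $|\widehat w_t(q)-w(q)|\le b_t(q)$ for all $q\in\mathcal C$ and $t\ge n$.*

*(ii) $w(q)\le36L/n$ for all $q\notin\mathcal C$.*

*Proof.* Call $q$ rare if $P(q)<T^{-3}$. The probability that some rare query arrives twice in the first $n$ rounds is at most $\sum_{q\text{ rare}}n^2P(q)^2\le1/T$. Outside this event, no rare query is a candidate. Rare queries always satisfy (ii).

There are at most $T^3$ other queries. Fix one of them, $q$. The variables $C_t\mathbb I\{q_t=q\}$ are i.i.d. in $[0,1]$, with variance at most $P(q)$. Exposure in round $t$ is decided before that round. Hence the observed subsequence, extended by independent copies if necessary, is i.i.d. with the same law.

By Bernstein's inequality, the average of its first $u$ terms is within
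$$\sqrt{2P(q)L/u}+L/u$$
of $w(q)$, except with probability $2e^{-L}$. The same bound with $u=n$ applies to $|\bar p(q)-P(q)|$. A union bound over $q$ and $u\le T$ gives failure probability at most $2T^3(T+1)T^{-7}\le1/T$.

Suppose none of these events occurs. Since $\sqrt{2P(q)L/n}\le P(q)/2+L/n$, we have
$$P(q)\le2\bar p(q)+4L/n.$$
For $q\notin\mathcal C$ this proves (ii). For $q\in\mathcal C$ it gives $P(q)\le\frac94\bar p(q)$. Also $L/u\le\frac14\sqrt{\bar p(q)L/u}$ for $u\ge n$. Since $\sqrt{9/2}+1/4<3$, part (i) follows. ∎

Two further facts hold on every run. First, each stale query was recommended in more than $\tau/2$ of the first $\tau$ rounds, and each recommendation has at most $K$ queries. Hence $|Z|\le2K$. Second, $\sum_q\bar p(q)=1$, so Cauchy–Schwarz gives
$$b_t(A)\le3\sqrt{|A|L/u}\qquad\text{if }A\subseteq\mathcal C\text{ and }u_t\ge u\text{ on }A.\tag{2}$$

### A.2 Number of oracle calls

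Since $n\ge2$, there are at most $\log_2T$ epochs. Each begins with one call. We bound the number of further calls in an epoch in three ways.

First, at each such call $D_t$ is nonempty. So the counter of some stale query has quadrupled since the previous call. This happens at most $2K\log_4T=K\log_2T$ times.

For the other two bounds, let $\Phi_t=b_t(Z)$, which is nonincreasing during the epoch. If a call at time $t$ follows a call at time $s$, then $b_t\le b_s/2$ on $D_t$. By (1),
$$\Phi_t\le\Phi_s-\tfrac12b_s(D_t)<(1-\gamma/2)\Phi_s-\theta/2.$$
By (2), $\Phi_\tau\le3\sqrt{2KL/n}$. The additive decrease therefore allows at most $2\Phi_\tau/\theta\le9\sqrt{KL}\,T/n^{3/2}$ calls.

Finally, all counters lie in $[n,T]$, so $\Phi$ can shrink by a factor of at most $\sqrt T$. The multiplicative decrease therefore allows at most $(\ln T)/\gamma=6\ln T/(1-\alpha)$ calls.

### A.3 Regret of the recommendations

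Assume the event of Lemma A.1. Fix a time $t$ in the epoch that starts at $\tau$. Let $s$ and $S=\widehat{\mathcal M}_{t+1}$ have their values after step 2 at time $t$, and define $D_t$ with this $s$. Then (1) fails: either it was checked and found false, or $s=t$ and $D_t=\emptyset$.

Put $d=w-v_s$. Lemma A.1 gives the following:

- $d\ge0$ everywhere;
- $d\le3b_s$ on $\mathcal C$, and $d\le36L/n$ outside $\mathcal C$;
- $d\ge b_s$ on $S$, because $v_s>0$ on $S$ and so $v_s=\widehat w_s-2b_s$ there.

The oracle guarantees $v_s(S)\ge\alpha v_s(\mathcal M^*)$. Hence
$$\alpha w(\mathcal M^*)-w(S)\le\alpha d(\mathcal M^*)-d(S)\le d(\mathcal M^*\setminus S)-(1-\alpha)b_s(S).\tag{3}$$
Split $\mathcal M^*\setminus S$ into noncandidates, candidates outside $Z$, and stale queries. By (2),
$$d(\mathcal M^*\setminus S)\le\frac{36KL}{n}+9\sqrt{\frac{2KL}{\tau}}+3b_s(Z\setminus S).\tag{4}$$

On $Z\setminus D_t$ we have $b_s\le2b_t$. Since (1) fails,
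$$b_s(Z\setminus S)\le b_s(D_t)+2b_t(Z\setminus S)\le\theta+\gamma b_s(S)+\gamma b_s(Z\setminus S)+2b_t(Z\setminus S).$$
As $\gamma\le1/2$, rearranging gives
$$3b_s(Z\setminus S)\le6\theta+6\gamma b_s(S)+12b_t(Z\setminus S).$$
The term $6\gamma b_s(S)$ cancels the last term of (3). Thus
$$\alpha w(\mathcal M^*)-w(\widehat{\mathcal M}_{t+1})\le\frac{36KL}{n}+6\theta+9\sqrt{\frac{2KL}{\tau}}+12b_t(Z\setminus\widehat{\mathcal M}_{t+1}).\tag{5}$$

The epoch contains at most $\tau$ times $t$. Whenever $q\notin\widehat{\mathcal M}_{t+1}$, the counter of $q$ increases in the next round. So the values $u_t(q)$ at these times are distinct positive integers, and their inverse square roots sum to at most $2\sqrt\tau$. Summing over the epoch,
$$\sum_t b_t(Z\setminus\widehat{\mathcal M}_{t+1})\le6\sqrt{L\tau}\sum_{q\in Z}\sqrt{\bar p(q)}\le6\sqrt{2KL\tau}.$$

The epoch starts grow geometrically. Therefore (5) sums over all times to
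$$O\big(KLT/n+\theta T+\sqrt{KLT}\big)=O(n).$$
The first $n$ rounds add at most $n$. The failure event of Lemma A.1 adds at most $2$ in expectation.

### A.4 Cost of waiting

It remains to account for queries that are recommended but not yet stored. Since $w\le P$,
$$\mathbb E\sum_t w(\widehat{\mathcal M}_t\setminus\mathcal M_t)\le\mathbb E\sum_t\mathbb I\{q_t\in\widehat{\mathcal M}_t\setminus\mathcal M_t\}.$$
Between consecutive calls, each recommended query misses at most once. So the right side is at most $K$ times the bound on the number of calls. Using $\log_2T\le L$ and $KL\le n^2/T\le n$, this is at most
$$KL+9(KL)^{3/2}T/n^{3/2}\le10n.$$
This proves part (1).

For part (2), the oracle's guarantee and $v_s\le w$ give
$$w(\mathcal Q\setminus S)-(1+\beta)w(\mathcal Q\setminus\mathcal M^*)\le d(\mathcal Q\setminus S).$$
The right side satisfies (4) with $N$ in place of $K$. The rest of the proof applies with $\gamma=0$. ∎

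## Appendix B. Lower Bounds

Write $O_t=\mathcal Q\setminus\mathcal M_t$, so that the expected total cost is $\mathbb E\sum_tw(O_t)$. We bound the average regret over a random instance. Some fixed instance then satisfies the same bound.

### B.1 The cost of screening

Set
$$\kappa=1536(1+\beta),\qquad\lambda=32\kappa,\qquad\varepsilon=\frac1{300\lambda^2},$$
where $\beta=0$ except in the proof of Theorem 5.3(3). In Sections B.2–B.4 we choose integers $N,h$ with
$$K\le N\le2K,\qquad\frac{\varepsilon K}{4B}\le h\le\frac{\varepsilon K}{B}.\tag{6}$$
Define
$$\Delta=\left(\frac{\varepsilon^2N^2}{16\lambda hT}\right)^{1/3},\qquad\Gamma=\frac{Th\Delta}{N}.$$
By (6) and $T\ge KB$, we have $\Delta^3\le\varepsilon/\lambda\le1/8$. Also $\Gamma\ge c'K^{1/3}(T/B)^{2/3}$, where $c'>0$ depends only on $\lambda$.

Arrivals are uniform on $N$ queries. Each query is *cheap* independently with probability $p=\lambda h/N\le1/2$, and $G$ denotes the set of cheap queries. Processing $q$ costs $1/2$ with probability $1/2+\Delta\mathbb I\{q\in G\}$, and costs $1$ otherwise. Thus
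$$Nw(q)=\tfrac34-\tfrac\Delta2\mathbb I\{q\in G\}\ge\tfrac12.$$
Let $\mathcal G$ be the event $|G|\ge\lambda h/2$. Chebyshev's inequality gives $\Pr(\mathcal G)\ge7/8$.

**Lemma B.1.** *Suppose the feasible family and the oracle are independent of $G$, the arrivals and the costs. Let $U\subseteq\mathcal Q$ be determined by the family and the policy's complete transcript. Assume that $\mathbb E|U|\le\varepsilon N$, and that in every round*
$$|O_t\cap U|\ge h\quad\text{or}\quad|O_t|\ge2h.$$
*Then*
$$\mathbb E\sum_{t=1}^Tw(O_t)\ge\frac{3Th}{4N}-\frac\Gamma8.$$

*Proof.* In every round,
$$Nw(O_t)\ge\tfrac34h-\tfrac\Delta2|U\cap G|+\tfrac18|O_t\setminus U|.$$
If $|O_t\cap U|\ge h$, this follows by summing separately over $O_t\cap U$ and $O_t\setminus U$. If $|O_t|\ge2h$, it follows from $Nw(O_t)\ge\frac38|O_t|+\frac18|O_t|$. With $X=\sum_t|O_t\setminus U|$, we obtain
$$\mathbb E\sum_tw(O_t)\ge\frac{3Th}{4N}-\frac{T\Delta}{2N}\mathbb E|U\cap G|+\frac{\mathbb EX}{8N}.\tag{7}$$

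Put $n_0=1/(4\Delta^2)$ and $u_0=\varepsilon Nn_0$. The definition of $\Delta$ gives $\varepsilon Nu_0=4\lambda hT\Delta$. If $\mathbb EX\ge\varepsilon Nu_0$, the last term of (7) is at least $\frac{T\Delta}{2N}\mathbb E|G|$, and we are done. So assume $\mathbb EX<\varepsilon Nu_0$.

Let $V$ consist of $U$ together with all queries that miss more than $n_0$ times. A query in $V\setminus U$ is of one of two kinds.

- It is uncached in more than $u_0$ rounds. There are at most $X/u_0$ such queries.
- It arrives more than $n_0$ times during its first $\lfloor u_0\rfloor$ uncached rounds. By Markov's inequality, this has probability at most $u_0/(Nn_0)=\varepsilon$ for each query.

Hence $\mathbb E|V|\le3\varepsilon N$.

For each query $q$, draw in advance the list of costs of its successive misses. The event $\{q\in V\}$ depends on this list only through its first $\lfloor n_0\rfloor$ entries. Indeed, run the policy until it either needs a further entry, in which case $q\in V$, or finishes, in which case $U$ is determined. All other randomness is independent of this list and of whether $q$ is cheap.

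Consider the likelihood ratio of those entries, cheap against not cheap. Under the latter law, its second moment is at most $(1+4\Delta^2)^{n_0}\le e$. By Cauchy–Schwarz and $p\le1/2$,
$$\Pr(q\in V\mid q\in G)\le\sqrt{e\Pr(q\in V\mid q\notin G)}\le\sqrt{2e\Pr(q\in V)}.$$
Summing over $q$ and applying Cauchy–Schwarz again,
$$\mathbb E|U\cap G|\le p\sqrt{2eN\,\mathbb E|V|}\le\lambda h\sqrt{6e\varepsilon}\le h/4.$$
Substituting into (7) proves the lemma. ∎

### B.2 Proof of Theorems 4.2(1) and 5.3(1)

Let $r=(1-\alpha)K$ and $m=\lfloor\varepsilon K/(2B)\rfloor$. For small enough $c$, we have $m\ge\max\{1,r\}$. Take $N=K+m$ and $h=m+r$, so that (6) holds.

Use unit sizes and capacity $K$. The oracle returns the $\alpha K$ queries of largest weight, breaking ties in a fixed order. This is an $\alpha$-maximization oracle, and the complement of each output has exactly $h$ elements.

Let $U$ be the union of these complements. Then $\mathbb E|U|\le Bh\le\varepsilon N$. Every nonempty cache has $|O_t\cap U|\ge h$, and the empty cache has $|O_t|=N\ge2h$. So Lemma B.1 applies. For the more general claim in Theorem 4.2(1), use a smallest cover of the caches in place of the oracle outputs, enlarging each covering set to size $K$.

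The benchmark's cost per round is
$$w(\mathcal Q)-\alpha w(\mathcal M^*)=w(\mathcal Q\setminus\mathcal M^*)+(1-\alpha)w(\mathcal M^*).$$
On $\mathcal G$, the $m$ queries outside $\mathcal M^*$ are all cheap. So this cost is at most
$$\frac1N\left(\tfrac34m-\tfrac\Delta2m\,\mathbb I\{\mathcal G\}+\tfrac34r\right).$$
Since $m\ge h/2$, its expected total is at most $\frac{3Th}{4N}-\frac7{32}\Gamma$. The regret is therefore at least $\frac3{32}\Gamma$. ∎

### B.3 Proof of Theorem 4.2(2)

Take $N=K$, $h=\lfloor\varepsilon K/(2B)\rfloor$ and $j=\lceil2\log_2(F+3T)\rceil$. For small enough $c$, we have $h\ge j$, and (6) holds.

**The family.** Declare each $h$-subset of $\mathcal Q$ *live* independently with probability $8^{-h}$. A cache belongs to $\mathfrak J_0$ if its complement contains a live set or has at least $2h$ elements.

Given $v\ge0$, the oracle scans all sets of size $h$ or $2h$ in increasing order of weight, with fixed tie-breaking. It stops at the first set that is live or has size $2h$, and returns the complement. This oracle is exact.

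**Few live sets are found.** Reveal whether a set is live only when needed, as follows.

- An oracle call reveals the sets that it scans. At most one of them is live.
- When the policy tests or holds a cache whose complement has fewer than $2h$ elements, reveal all $h$-subsets of that complement. There are at most $4^h$.

Given the past, each newly revealed set is live with probability $8^{-h}$. The second rule therefore finds at most $(F+T)2^{-h}\le1$ new live sets in expectation.

Let $U$ be the union of all revealed live sets. Then $\mathbb E|U|\le(B+1)h\le\varepsilon N$. If $|O_t|<2h$, feasibility forces $O_t$ to contain a live set, and that set has been revealed. So Lemma B.1 applies.

**Many live sets exist.** Put $a=\lceil h/2\rceil$. Call $\mathfrak J_0$ *rich* if, for all disjoint $Y,W$ with $|Y|=h-a$ and $|W|=256a$, some live set $H$ satisfies $Y\subseteq H\subseteq Y\cup W$.

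Each pair $(Y,W)$ offers $\binom{256a}{a}\ge16^h$ choices of $H$, and there are at most $3^N$ pairs. Hence richness fails with probability at most
$$3^N\exp(-2^h)\le3^Te^{-3T}\le1/T.$$
In a rich family, every set of $256h$ queries contains a live set.

Let $G'=G$ on $\mathcal G$, and $G'=\mathcal Q$ otherwise. In both cases $|G'|\ge16\kappa h\ge256h$. When the family is rich, we may compare with a cache that omits exactly one live subset of $G'$. The expected total cost of the optimal cache is therefore at most
$$\frac{3Th}{4N}-\frac7{16}\Gamma+1.$$
By Lemma B.1, the regret is at least $\frac5{16}\Gamma-1$. ∎

### B.4 Proof of Theorem 5.3(2) and (3)

We add to $\mathfrak J_0$ one hidden cache. It is good enough to use up the slack in the benchmark, and the policy is unlikely to detect it.

Let $(\mu,\nu)=(\alpha,1-\alpha)$ in part (2), and $(\mu,\nu)=(1+\beta,0)$ in part (3). In both cases, the oracle's guarantee on the complement $O$ of its output is
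$$v(O)\le\mu\min_{A\in\mathfrak J}v(\mathcal Q\setminus A)+\nu v(\mathcal Q).$$
The benchmark's cost per round is the right side with $v=w$.

Keep the notation of Section B.3. For small enough $c$, we also have $\nu N\le h/2$, and in particular $\nu\le1/1536$. Put
$$m=\lceil(h-\nu N)/\mu\rceil+j.$$
Since $\mu+\nu\ge1$, we have $h-\nu N\le\mu h$, and so $j\le m\le2h$.

**The family.** Let $O^*$ be a uniformly random $m$-subset of $G'$, independent of everything else given $G$. Obtain $\mathfrak J_1$ from $\mathfrak J_0$ by adding all subsets of $\mathcal Q\setminus O^*$.

The new oracle repeats the old oracle's answer if the complement of that answer has weight at most $\mu v(O^*)+\nu v(\mathcal Q)$. Otherwise it returns $\mathcal Q\setminus O^*$. Every set $A$ satisfies $v(A)\le\mu v(A)+\nu v(\mathcal Q)$. So the answer meets the guarantee in the first case and is optimal in the second.

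Run the policy on $\mathfrak J_0$ and on $\mathfrak J_1$ with the same randomness. Given $G$, the first run is independent of $O^*$. The runs coincide unless some test or call of the first run is answered differently under $\mathfrak J_1$.

**Tests.** A test is answered differently only if the complement of the tested set has fewer than $2h$ elements and contains $O^*$. This has probability at most $(2h/|G'|)^m\le2^{-j}$. Over all tests, the probability is at most $F2^{-j}\le1/T$.

**Calls.** Assume that $\mathfrak J_0$ is rich, and fix an input $v$ from the first run. Let $Y_y$ be the set of the $y$ lightest queries. By richness, there is a live set $H$ with $Y_{h-a}\subseteq H\subseteq Y_{256h}$. Since $h-a\ge h/3$,
$$|H\setminus Y_y|\le h-y/768\quad(y<256h),\qquad|H\setminus Y_y|=0\quad(y\ge256h).$$

Suppose that
$$|O^*\cap Y_y|\le y/\kappa+j\qquad\text{for all }0\le y<256h.\tag{8}$$
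For these $y$,
$$\mu|O^*\setminus Y_y|+\nu(N-y)\ge\mu(m-j)+\nu N-(\mu/\kappa+\nu)y\ge h-y/768.$$
Hence $|H\setminus Y_y|\le\mu|O^*\setminus Y_y|+\nu|\mathcal Q\setminus Y_y|$ for every $y$.

Let $v_{(1)}\le\dots\le v_{(N)}$ be the sorted weights, and put $v_{(0)}=0$. Every set $A$ satisfies
$$v(A)=\sum_{y=0}^{N-1}\big(v_{(y+1)}-v_{(y)}\big)|A\setminus Y_y|.$$
It follows that $v(H)\le\mu v(O^*)+\nu v(\mathcal Q)$. The old oracle does at least as well as $H$, so the answer is unchanged.

To bound the probability that (8) fails at $y$, let $k$ be the least integer greater than $y/\kappa+j$. Since $m/|G'|\le1/(8\kappa)$,
$$\Pr(|O^*\cap Y_y|\ge k)\le\binom yk(8\kappa)^{-k}\le(e/8)^k\le2^{-j}.$$
Summing over $y$ and over the calls of the first run gives at most $256hB\,2^{-j}\le K2^{-j}\le1/T$.

**Regret.** Including the failure of richness, the two runs differ with probability at most $3/T$. Lemma B.1 applies to the first run, as shown in Section B.3. So the expected cost on $\mathfrak J_1$ is at least $\frac{3Th}{4N}-\frac\Gamma8-3$.

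The benchmark's cost per round on $\mathfrak J_1$ is at most
$$\mu w(O^*)+\nu w(\mathcal Q)\le\frac1N\left(\tfrac34(\mu m+\nu N)-\tfrac\Delta2\mu m\,\mathbb I\{\mathcal G\}\right).$$
Here $\mu m+\nu N\le h+\mu(j+1)$ and $\mu m\ge h/2$. The regret is therefore at least
$$\tfrac3{32}\Gamma-\mu(j+1)T/K-3,$$
which proves both parts. ∎

### B.5 Proof of Theorem 4.2(3)

We use the usual coordinate-wise testing argument (see, e.g., [15]). Take $N=4K$ equally likely queries of unit size, and capacity $K$. Use the cost distributions of Section B.1, but with $p=1/2$ and $\Delta=\frac1{10}\sqrt{K/T}$.

Consider the laws of the transcript when a given query is cheap and when it is not. Their relative entropy is at most $4\Delta^2T/N$. By Pinsker's inequality, their total variation distance is at most $1/10$. Hence
$$\mathbb E|\mathcal M_t\setminus G|\le\tfrac12\mathbb E|\mathcal M_t|+\tfrac N4\cdot\tfrac1{10}\le\tfrac35K.$$
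By Cantelli's inequality, $\Pr(|\mathcal Q\setminus G|<K)\le K/(K+(K+1)^2)\le1/5$. So $\mathbb E|\mathcal M^*\setminus G|\ge\frac45K$. The regret is at least
$$T\cdot\frac{\Delta}{2N}\cdot\frac K5=\frac{\sqrt{KT}}{400}.\qquad∎$$

## Appendix C. Proofs of the Corollaries

**Corollary 4.3.** The lower bounds follow from Theorem 4.2(1) and (3). If $T<KB$, then $K^{1/3}(T/B)^{2/3}\le K\le\sqrt{KT}$, so part (3) alone suffices.

For the upper bounds, we choose $n$ as follows. If the chosen value exceeds $T$, the trivial bound $Reg(T)\le T$ suffices.

- If $B\ge2K\log_2^2T$, apply Theorem 4.1 with $n=\lceil\sqrt{KLT}\rceil$.
- If $2\log_2T\le B<2K\log_2^2T$, apply it with
$$n=\left\lceil\max\left\{\sqrt{KLT},\ \big(18\sqrt{KL}\,T\log_2T/B\big)^{2/3}\right\}\right\rceil.$$
The number of calls is at most $\log_2T+B/2\le B$.
- If $B<2\log_2T$, take $n=\lceil(KL)^{1/3}T^{2/3}\rceil$ and keep the first recommendation forever. By Lemma A.1, (2) and (3), the regret is at most
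$$n+T\big(36KL/n+9\sqrt{KL/n}\big)+K+2=O(n).$$
In this range of $B$, that is $\widetilde O(K^{1/3}(T/B)^{2/3})$. ∎

**Corollary 5.4.** For the upper bounds, apply Theorem 5.2 with $n$ a small constant multiple of $R$.

For the lower bounds, let $\Lambda$ be the minimum in the statement. Take $B=\lfloor c''\Lambda\rfloor$ for oracle-guided policies, and $B=\lfloor c''\Lambda/\ell^{3/2}\rfloor$ for black-box policies. Here $c''$ is a small constant, which depends on $\beta$ in the minimization case. If $B=0$, there is nothing to prove.

Otherwise, $R\ge K$ gives $KB\le T(K/R)^{3/2}\le T$, so the relevant part of Theorem 4.2 or 5.3 applies. Its main term is a large multiple of $R$ in the oracle-guided case, and of $\ell R$ in the black-box case. The subtracted term is $0$, $1$, or $O(\ell T/K)=O(\ell R)$. Thus the regret with budget $B$ exceeds $R$, and $B^*>B$. ∎
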